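\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{N}}
\newcommand{\hb}{\bar h}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[Long-Run Performance of Safety Controllers]
{Long-Run Performance of Safety Controllers \\ Synthesized via Approximate Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A safety controller computed on an approximately bisimilar abstraction forbids some actions that are in fact safe. We ask what this costs when a long-run objective, such as the average number of switches, is optimized afterwards. We consider deterministic systems with finitely many actions that forget their initial state exponentially fast, and safe sets that are sublevel sets of a Lipschitz function. For every level outside a set of Hausdorff dimension zero, we prove that the frequencies of action patterns of a given length along safe trajectories form a finite union of rational polytopes, which does not change when the level is slightly perturbed. At such a level, every sufficiently precise abstraction gives a controller with exactly the same optimal average cost as the maximal safety controller. This holds simultaneously for all costs depending on these patterns, and for all initial states outside an explicit boundary layer. The results apply to incrementally exponentially stable switched systems with bounded safe sets. The exceptional levels can be uncountably many, and they can fill an interval if the system forgets only at a polynomial rate.
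\end{abstract}

\maketitle

\section{Introduction}

Approximate bisimulation~\cite{GP07} makes it possible to solve a control problem on a discrete model and to transfer the solution to a continuous system. Models of any precision $\varepsilon$ are available for incrementally stable switched systems~\cite{GPT10,LGG13}. For safety specifications, Girard~\cite{Gir10} showed how to obtain a static controller from such a model. He proved that this controller lies between the maximal safety controller and the maximal controller for a safe set contracted by $2\varepsilon$. His reason for seeking permissive controllers is that they leave room for a secondary objective. In his example of a power converter, the room is used to avoid switching.

This paper asks how much secondary performance is lost through the abstraction. We consider long-run objectives, which depend on how often each action, each switch, or more generally each pattern of $\kappa$ consecutive actions occurs. The bounds of~\cite{Gir10} do not settle the question. Any enlargement of the safe set may admit new periodic signals of very long period, and any of these may be cheaper than all the previous ones. One would thus expect, at best, a loss that tends to zero with $\varepsilon$.

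We show that the loss typically vanishes at a positive precision. Consider a deterministic system with finitely many actions that forgets its initial state exponentially fast, and safe sets $\{g\le r\}$ with $g$ Lipschitz. For all levels $r$ outside a set of Hausdorff dimension zero, the frequency vectors of safe trajectories form a finite union of rational polytopes, and this union is locally constant in $r$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). At these levels, a sufficiently precise abstraction computes the union exactly. The controller it yields is then as good as the maximal one for all pattern costs at once, from every initial state outside a boundary layer (Theorem~\ref{th:abs}). For instance, the least safe switching rate is rational and is achieved by an eventually periodic signal. No assumption links the number of actions, the rate of forgetting and the dimension. We give no bound on the required precision, and we do not treat disturbances or costs that depend on the continuous state.

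Average costs have been studied with symbolic models before. Rungger, Reissig and Zamani~\cite{RRZ16} obtain guaranteed performance bounds. Gleizer and Mazo~\cite{GM21} refine abstractions of an autonomous system until its least average cost is certified. They give sufficient conditions for termination, and examples where no refinement is exact. For a finite strongly connected graph, the frequency set is a rational polytope~\cite{Zie95}, but safe signals need not be the paths of a finite graph.

The result closest to ours is due to Boyland, de Carvalho and Hall~\cite{BCH16}. They prove that the digit frequencies of greedy $\beta$-expansions form a locally constant rational polytope for Lebesgue almost every $\beta$. After reversing time, their constraint is a one-sided bound on a scalar affine system, and their proof relies on its lexicographic structure. We establish this mode locking with no order structure, for patterns of any length, and with an exceptional set of dimension zero. Typical periodicity is also known in ergodic optimization~\cite{Con16,BZ16,HJXZ26}, where the cost is perturbed in a function space. Here the cost is not perturbed, and only one scalar in the constraint varies. Finally, piecewise contractions are known to be typically asymptotically periodic in several settings~\cite{Gai22,GP24}. Those results concern one switching rule, whereas we must account for all safe signals.

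\section{Preliminaries}
\label{sec:prel}

We use the framework of~\cite{Gir10,Tab09}. A \emph{transition system} $T=(Q,L,\delta,O,H)$ has states $Q$, actions $L$, successor sets $\delta(q,l)\subseteq Q$, and an output map $H$ into a metric space $(O,d)$. A \emph{controller} $\St$ assigns to each state $q$ a set of actions $l$ with $\delta(q,l)\neq\emptyset$. The controlled system $T_\St$ keeps only the transitions with $l\in\St(q)$. We write $\St\preceq\St'$ if $\St(q)\subseteq\St'(q)$ for all $q$.

We call $\St$ a \emph{safety controller} for $O'\subseteq O$ if $\St(q)\ne\emptyset$ implies that $H(q)\in O'$ and that $\St(q')\neq\emptyset$ for every successor $q'$ of $q$ in $T_\St$. Among these controllers there is a greatest one, called \emph{maximal}.

Let $T_1,T_2$ share their actions and output space. We write $T_1\sim_\varepsilon T_2$ if there is a relation $R\subseteq Q_1\times Q_2$, involving every state of both systems, with two properties. Related states have outputs at distance at most $\varepsilon$. Every transition from one of two related states is matched by a transition from the other, with the same action and related successors.

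The \emph{contraction} $C_\varepsilon(O')$ consists of the points whose closed $\varepsilon$-ball is contained in $O'$. The \emph{expansion} $E_\varepsilon(O')$ consists of the points whose closed $\varepsilon$-ball meets $O'$. The \emph{concretization} of a controller $\St_2$ for $T_2$ is the controller $q_1\mapsto\bigcup_{(q_1,q_2)\in R}\St_2(q_2)$ for $T_1$.

\begin{theorem}[{\cite[Theorems 3.6 and 3.7]{Gir10}}]
\label{th:girard}
Let $T_1\sim_\varepsilon T_2$ and $O_s\subseteq O$. The concretization of a safety controller for $T_2$ and $C_\varepsilon(O_s)$ is a safety controller for $T_1$ and $O_s$.

Moreover, let $\St^*_{2,C}$, $\St^*_{2,E}$ be the maximal safety controllers of $T_2$ for $C_\varepsilon(O_s)$, $E_\varepsilon(O_s)$, and let $\St_1$, $\St_{1,E}$ be their concretizations. Denoting by $\St^*[O']$ the maximal safety controller of $T_1$ for $O'$, one has
$$
\St^*[C_{2\varepsilon}(O_s)]\preceq\St_1\preceq\St^*[O_s]\preceq\St_{1,E}\preceq\St^*[E_{2\varepsilon}(O_s)].
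$$
\end{theorem}

Sequences of actions are called \emph{words}. The length of $w$ is $|w|$, and a \emph{factor} of $w$ is a finite string of consecutive letters of $w$. For a nonempty finite word $v$, we denote by $v^\infty$ its two-sided periodic repetition.

\begin{definition}
\label{def:forget}
A transition system is \emph{exponentially forgetting} if:
\begin{itemize}
\item it has a finite number $m\ge2$ of actions;
\item each $\delta(q,l)$ has exactly one element, so that a finite word $w$ leads from $q$ to a unique state $qw$;
\item there are $\beta_0>0$ and $\lambda\in(0,1)$ such that, with $\beta_n=\beta_0\lambda^n$,
$$
d(H(qw),H(q'w))\le\beta_{|w|}\quad\text{for all states $q,q'$ and finite words $w$.}
$$
\end{itemize}
\end{definition}

\section{Long-Run Objectives under Safety Specifications}

\subsection{Problem Formulation}

Fix a pattern length $\kappa\ge1$ and let $D=m^\kappa$. For an infinite word $\omega$, count the occurrences of each word of length $\kappa$ in the first $k$ letters of $\omega$, and divide by $k$. The accumulation points of these vectors of $\R^D$ as $k\to\infty$ are the \emph{limit frequencies} of $\omega$. If there is only one, it is the \emph{frequency} of $\omega$.

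\begin{definition}
The \emph{frequency set} $\A(T_\St,q)$ consists of the limit frequencies of the action sequences of all infinite trajectories of $T_\St$ starting from $q$. We let $\A(T_\St)=\bigcup_q\A(T_\St,q)$.
\end{definition}

A \emph{pattern cost} is a map $\varphi:L^\kappa\to\R$. Its optimal average over these trajectories is
$$
J_\varphi(T_\St,q)=\inf\ \liminf_{k\to\infty}\frac1k\sum_{j=1}^{k}\varphi(l_j,\dots,l_{j+\kappa-1})
=\inf_{\alpha\in\A(T_\St,q)}\varphi\cdot\alpha .
$$
For example, the switching rate corresponds to $\kappa=2$ and $\varphi(l,l')=\mathbf 1_{l\ne l'}$. Frequency sets also determine constrained problems, such as minimizing the switching rate for a prescribed duty cycle.

Let $T$ be exponentially forgetting and let $g:O\to\R$ be $1$-Lipschitz. We consider the safe sets $O_\rho=\{o\in O\mid g(o)\le\rho\}$ and call $\rho$ the \emph{level}. Put
$$
h=g\circ H,\qquad \hb(x)=\sup_{q\in Q}h(qx)\quad\text{for a finite word $x$}.
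$$
Both functions are bounded.

\begin{definition}
A finite or infinite word $y$ is \emph{$\rho$-safe from the state $q$} if $h(qy')\le\rho$ for all finite prefixes $y'$ of $y$, including the empty one. It is \emph{$\rho$-safe after the word $x$} if $\hb(xy')\le\rho$ for all nonempty finite prefixes $y'$ of $y$.
\end{definition}

The second notion means that $y$ can be applied once $x$ has been applied, whatever the earlier state was. Let $\St^*_\rho$ be the maximal safety controller for $O_\rho$. Since $T$ is deterministic, the infinite words that $\St^*_\rho$ allows from $q$ are exactly those that are $\rho$-safe from $q$. We abbreviate its frequency sets to $\A(\rho,q)$ and $\A(\rho)$. A \emph{rational polytope} is the convex hull of finitely many rational points.

Our main result is the following. It is proved in Section~\ref{sec:proof}.

\begin{theorem}
\label{th:main}
Let $T$ be exponentially forgetting and let $g$ be $1$-Lipschitz. There is a set $\Ex\subseteq\R$ of Hausdorff dimension zero such that, for all $r\notin\Ex$ and $\kappa\ge1$, there exist $\eta>0$, $N\in\N$ and a finite family $\mathcal P$ of rational polytopes with the following property.

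For every infinite word $\omega$ that is $(r+\eta)$-safe from some state, there are $P\in\mathcal P$ and a prefix $w$ of $\omega$ with $|w|\le N$ such that:
\begin{enumerate}
\item[(i)] all limit frequencies of $\omega$ belong to $P$;
\item[(ii)] every $\alpha\in P$ is the frequency of a word $\omega_\alpha$ that is $(r-\eta)$-safe after $w$, and $\omega_\alpha$ can be taken eventually periodic if $\alpha$ is a vertex of $P$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
In the setting of Theorem~\ref{th:main}, let $r-\eta\le\rho\le\rho'\le r+\eta$ and $q\in Q$.
\begin{enumerate}
\item[(a)] $\A(\rho,q)$ is a union of members of $\mathcal P$. If it is nonempty, every linear function attains its minimum over it at the frequency of an eventually periodic word that is $\rho$-safe from $q$.
\item[(b)] $\A(\rho)=\A(\rho')$.
\item[(c)] $\A(\rho,q)=\A(\rho',q)$, unless $\rho<h(qw)\le\rho'$ for some word $w$ with $|w|\le N$.
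\end{enumerate}
\end{corollary}

\begin{proof}
Let $\omega$ be $\rho'$-safe from $q$, and take $P$ and $w$ from Theorem~\ref{th:main}. If $w$ is $\rho$-safe from $q$, then so is $w\omega_\alpha$ for each $\alpha\in P$, and hence $P\subseteq\A(\rho,q)$. Together with (i), this proves (c). Taking $\rho'=\rho$, it also proves (a), because a linear function attains its minimum over $P$ at a vertex. For (b), write $\omega_\alpha=l\omega'$ with $l\in L$. Then $\omega'$ is $\rho$-safe from $qwl$, so $P\subseteq\A(\rho)$.
\end{proof}

Thus, for every pattern cost, the optimal value $\inf_{\alpha\in\A(\rho)}\varphi\cdot\alpha$ is a nonincreasing function of $\rho$ that is locally constant outside $\Ex$.

\subsection{Abstraction-based Controller Synthesis}

We now evaluate the controllers of Theorem~\ref{th:girard}. The notation of the previous subsection refers to the concrete system $T_1$. The abstraction need not be deterministic.

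\begin{theorem}
\label{th:abs}
Let $T_1$ be exponentially forgetting, let $r\notin\Ex$ and $\kappa\ge1$, and let $\eta$, $N$ be given by Theorem~\ref{th:main}. Let $T_1\sim_\varepsilon T_2$ with $2\varepsilon\le\eta$, and take $O_s=O_r$ in Theorem~\ref{th:girard}. Then
\begin{equation}
\label{eq:equal}
\A(T_{2,\St^*_{2,C}})=\A(T_{1,\St_1})=\A(r)=\A(T_{1,\St_{1,E}})=\A(T_{2,\St^*_{2,E}}),
\end{equation}
and this set is a finite union of rational polytopes. Moreover, let $q$ be a state outside the boundary layer
$$
Q_\varepsilon=\{q\in Q_1\mid |h(qw)-r|\le2\varepsilon\text{ for some $w$ with }|w|\le N\}.
$$
Then $\A(T_{1,\St_1},q)=\A(r,q)$, so that
$$
J_\varphi(T_{1,\St_1},q)=J_\varphi(T_{1,\St^*_r},q)\quad\text{for all }\varphi:L^\kappa\to\R.
$$
When this value is finite, it is attained by an eventually periodic word allowed by $\St_1$.
\end{theorem}

\begin{proof}
Since $g$ is $1$-Lipschitz, $O_{\rho-\varepsilon}\subseteq C_\varepsilon(O_\rho)$ and $E_\varepsilon(O_\rho)\subseteq O_{\rho+\varepsilon}$ for all $\rho$ and all $\varepsilon\geq 0$. Theorem~\ref{th:girard} therefore gives
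$$
\St^*_{r-2\varepsilon}\preceq\St_1\preceq\St^*_r\preceq\St_{1,E}\preceq\St^*_{r+2\varepsilon}.
$$
All the statements about $T_1$ follow from Corollary~\ref{cor:main} with $\rho=r-2\varepsilon$ and $\rho'=r+2\varepsilon$. For $T_2$, it is enough to check that
\begin{equation}
\label{eq:chain}
\A(r-2\varepsilon)\subseteq\A(T_{2,\St^*_{2,C}})\subseteq\A(r)\subseteq\A(T_{2,\St^*_{2,E}})\subseteq\A(r+2\varepsilon).
\end{equation}
Each trajectory of $T_2$ is matched by a trajectory of $T_1$ with the same actions and $\varepsilon$-close outputs. This gives the second and fourth inclusions.

For the other two, let $(\rho,O')$ be $(r-2\varepsilon,C_\varepsilon(O_r))$ or $(r,E_\varepsilon(O_r))$. In both cases $O_\rho\subseteq C_\varepsilon(O')$. By Theorem~\ref{th:girard} with the two systems exchanged, $q_2\mapsto\bigcup_{(q_1,q_2)\in R}\St^*_\rho(q_1)$ is a safety controller for $T_2$ and $O'$. It allows every trajectory of $T_2$ that matches an infinite $\rho$-safe trajectory of $T_1$. Hence so does the maximal controller for $O'$.
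\end{proof}

The inclusions~(\ref{eq:chain}) hold at every level and every precision, so they provide a stopping test. Suppose that finitely many abstract states have their output in $E_\varepsilon(O_r)$. After recording the last $\kappa-1$ actions in the state, each abstract frequency set in~(\ref{eq:chain}) can be read off a finite graph. It is the union, over the strongly connected components, of the convex hulls of the frequencies of the simple cycles (see~\cite{Zie95}). If the two sets agree, they equal $\A(r)$. Halving $\varepsilon$ until they agree is therefore a correct procedure for every $r$, and by~(\ref{eq:equal}) it terminates for every $r\notin\Ex$.

\section{Mode Locking of Frequency Sets}
\label{sec:proof}

In this section we prove Theorem~\ref{th:main}. We first show that, at a typical level, no word comes close to the boundary of the safe set everywhere and at many scales at once. We then show that a new frequency, appearing just above this level, would produce such a word.

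Two facts are used throughout. The first follows from the definition of $\hb$, the second from Definition~\ref{def:forget}.
\begin{enumerate}
\item[(F1)] $\hb(x'x)\le\hb(x)$ for all finite words $x,x'$.
\item[(F2)] If $x$ is a nonempty factor of a word that is $\rho$-safe, from a state or after a word, then $\hb(x)\le\rho+\beta_{|x|}$.
\end{enumerate}

\subsection{Close Approaches to the Boundary}

A word $x$ is \emph{critical} for the level $r$ if $|\hb(x)-r|\le2\beta_{|x|}$. Given integers $M\ge2$ and $j\ge c\ge1$, a word of length $M^j$ is \emph{tight} if it has a critical factor of length $M^{j-c}$. If $|w|=M^t$ with $t\ge j$, we divide $w$ into consecutive words of length $M^j$ and denote by $f_j(w)$ the proportion of them that are tight.

The idea of the next lemma is that a tight word reveals many digits of $r$, and a word has room to do so at only boundedly many scales. It is a counting analogue of the fact that universal codes have sublinear redundancy~\cite{Dav73}.

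\begin{lemma}
\label{lem:scales}
There is a set $\Ex_0$ of Hausdorff dimension zero such that every $r\notin\Ex_0$ admits an integer $M\ge2$ with the following property. For every $c\ge1$ there is $\Theta\in\N$ such that
$$
\sum_{j=c}^tf_j(w)\le\Theta\quad\text{for all $t\ge c$ and all words $w$ of length $M^t$.}
$$
\end{lemma}

\begin{proof}
Fix $M$ and $c$, and let $\Ex_{M,c}$ be the set of levels for which no such $\Theta$ exists. We show that it has dimension at most $2/M$. Then $\Ex_0=\bigcap_M\bigcup_c\Ex_{M,c}$ is as required.

For $j\ge c$, let $b_j=\beta_{M^{j-c}}$. Let $\mathcal D_j$ be the partition of $\R$ into half-open dyadic intervals whose common length lies in $[b_j,2b_j)$. For $j>c$, each $I\in\mathcal D_j$ is contained in a unique $I'\in\mathcal D_{j-1}$, its parent. Let $X(I)$ be the set of words of length $M^j$ that are tight for some level in $I$. A word of length $M^{j-c}$ is critical for an interval of levels of length $4b_j$. Hence each word of length $M^j$ belongs to $X(I)$ for at most $5M^j$ intervals $I\in\mathcal D_j$.

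Put $\sigma=M^{-c-1}\log(1/\lambda)$. For $I\in\mathcal D_j$, we define weights on the words of length $M^j$ by induction on $j$:
$$
W_I(w)=V_I(w)\exp\big(\sigma M^j\mathbf 1_{X(I)}(w)\big),\qquad Z_I=\sum_wW_I(w).
$$
Here $V_I=1$ if $j=c$. If $j>c$, then $V_I(w_1\cdots w_M)=\prod_aW_{I'}(w_a)$, where the $w_a$ have length $M^{j-1}$. In that case $V_I$ depends only on the parent $I'$, and its total mass is $Z_{I'}^M$.

For $j>c$, call $I$ \emph{heavy} if
$$
\sum_{w\in X(I)}V_I(w)>e^{-\sigma M^j}Z_{I'}^M .
$$
Summing over the children of $I'$, we see that at most $5M^je^{\sigma M^j}$ of them are heavy. A fixed bounded interval meets $O(1/b_{j-1})$ members of $\mathcal D_{j-1}$. It therefore meets $O(M^j\lambda^{-2M^{j-c-1}})$ heavy members of $\mathcal D_j$, each of length $O(\lambda^{M^{j-c}})$. For $s>2/M$, the $s$-th powers of these lengths have a finite sum over all $j$. So the levels that lie in a heavy interval for infinitely many $j$ form a set of dimension at most $2/M$.

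Let $r$ be outside this set, and let $I_j\in\mathcal D_j$ contain $r$. For large $j$ the interval $I_j$ is not heavy, so $Z_{I_j}\le2Z_{I_{j-1}}^M$. Since $\sum_jM^{-j}$ converges, $M^{-t}\log Z_{I_t}$ is bounded above. On the other hand, every word $w$ of length $M^t$ satisfies
$$
\sigma M^t\sum_{j=c}^tf_j(w)\le\log W_{I_t}(w)\le\log Z_{I_t}.
$$
Thus $r\notin\Ex_{M,c}$.
\end{proof}

A first consequence is that every safe signal soon reaches a point where its distant past can be discarded at little cost.

\begin{lemma}
\label{lem:restart}
Let $r\notin\Ex_0$, and let a number $\theta_u>0$ be given for each word $u$ with $|u|\ge\kappa$. There are $N\in\N$ and $\eta>0$ such that every infinite word that is $(r+\eta)$-safe from some state can be written as $xu\omega'$, where $|u|\ge\kappa$, $|xu|\le N$, and $\omega'$ is $(r+\theta_u)$-safe after $u$.
\end{lemma}

\begin{proof}
Suppose not. For each $N\geq 1$, let $\omega^N$ be a counterexample for $N$ and $\eta=1/N$. A subsequence converges letter by letter to a word $\omega$. By (F2), every nonempty factor $x$ of $\omega$ satisfies $\hb(x)\le r+\beta_{|x|}$.

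Take $M$ and $\Theta$ from Lemma~\ref{lem:scales} with $c=1$. For $j\ge1$, consider the proportion of the first $k$ positions of $\omega$ at which a tight word of length $M^j$ starts. By a diagonal argument, there is a sequence of values $k\to\infty$ along which each of these proportions has a limit $\pi_j$. Apply Lemma~\ref{lem:scales} to the factors of length $M^t$ starting at the first $k$ positions, and average. In the limit, $\sum_{j\le t}\pi_j\le\Theta$ for every $t$.

Choose $j_0$ such that $i=M^{j_0}\ge\kappa$ and $\sum_{j>j_0}\pi_j<1$. Then choose $j_1>j_0$ such that $n=M^{j_1}$ satisfies $\beta_n<\min_{|u|=i}\theta_u$. There is a position of $\omega$ at which no tight word of length $M^j$ starts for any $j_0<j\le j_1$. Let $uy$ be the factor of length $n$ starting there, with $|u|=i$, and let $xuy$ be the corresponding prefix of $\omega$.

We claim that $y$ is $r$-safe after $u$. Otherwise $\hb>r$ at some prefix of $uy$ whose length lies in $(M^{j-1},M^j]$, with $j_0<j\le j_1$. The last $M^{j-1}$ letters of this prefix form a word $x'$ with $r<\hb(x')\le r+\beta_{|x'|}$, by (F1). So $x'$ is critical, contrary to the choice of the position.

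For large $N$ in the subsequence, $\omega^N=xu\omega'$ with $|xu|\le N$, and $\omega'$ begins with $y$. If $y'$ is a prefix of $\omega'$ longer than $y$, then (F2) gives $\hb(uy')\le r+1/N+\beta_n\le r+\theta_u$. Hence $\omega^N$ is not a counterexample.
\end{proof}

\subsection{Cycles and Splicing}

In this subsection and the next, a word $u$ with $|u|\ge\kappa$ is fixed. We use it as a base point, in the way synchronizing words are used for coded systems~\cite{BH86}.

\begin{definition}
A \emph{$\rho$-loop} is a finite word that ends with $u$ and is $\rho$-safe after $u$. We denote by $\Cy(\rho)$ the set of nonempty words $v$ for which there are words $a,b$ such that $av^jb$ is a $\rho$-loop for all $j\ge0$. Its elements are called \emph{cycles}.
\end{definition}

By (F1), a concatenation of $\rho$-loops is a $\rho$-loop. The set $\Cy(\rho)$ increases with $\rho$, and it is closed under powers and cyclic rotations. If $v\in\Cy(\rho)$, every factor of $v^\infty$ is a factor of a $\rho$-loop.

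Let $z(v)\in\N^D$ count the patterns of length $\kappa$ that end in one period of $v^\infty$. With the $\ell^1$ norm, $\|z(v)\|=|v|$. We denote by $K(\rho)$ the convex cone of finite nonnegative combinations of the vectors $z(v)$, $v\in\Cy(\rho)$. It always contains $0$.

\begin{lemma}
\label{lem:close}
Let $n\ge|u|$ and let $v$ be a nonempty word. Suppose that $\hb\le\rho+\beta_n$ on all factors of length $n$ of $v^\infty$, and that one of them is a factor of a $\rho$-loop. Then $v\in\Cy(\rho+\beta_n)$.
\end{lemma}

\begin{proof}
Let $x$ be that factor and $axb$ that loop. Choose $w'$ beginning with $x$ and $w''$ ending with $x$ such that $w'v^jw''$ is a factor of $v^\infty$ for every $j\ge0$. The word $y=aw'v^jw''b$ ends with $xb$, hence with $u$.

Let $y'$ be a nonempty prefix of $y$. If $y'$ is a prefix of $ax$, then $\hb(uy')\le\rho$. Otherwise, the last $n$ letters of $y'$ form a factor of $v^\infty$ or of $xb$. Then $\hb(uy')\le\rho+\beta_n$ by (F1) and (F2). So $y$ is a $(\rho+\beta_n)$-loop.
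\end{proof}

We now regard a cycle as a circular word. Marks placed between its letters divide it into \emph{segments}.

\begin{lemma}
\label{lem:splice}
Let $|u|\le i\le n$ and $v\in\Cy(\rho)$. Place at least one mark on $v$, in such a way that all segments have length at least $n-i$. Suppose that, in $v^\infty$, the $n-i$ letters following each mark are $\rho$-safe after the $i$ letters preceding it. Give each mark a label that determines these $i$ letters.

Then the segments can be regrouped into cycles $v_1,\dots,v_p\in\Cy(\rho+\beta_n)$ with
$$
z(v)=z(v_1)+\dots+z(v_p).
$$
Segments are joined only at marks with equal labels, and each label occurs at most once in each new cycle.
\end{lemma}

\begin{proof}
View each segment as an edge from its initial label to its final label. Then $v$ is a closed walk. Decompose it into closed walks without repeated vertices, and let $v_1,\dots,v_p$ be the words they spell.

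Let $s$ be a segment, and let $x,x'$ be the words of length $i$ determined by its initial and final labels. Then $xs$ is a factor of $v^\infty$ and ends with $x'$. Following the walk, we deduce that each segment is preceded by the same $i$ letters in $v_a^\infty$ as in $v^\infty$. Since $i\ge\kappa$, the pattern counts add up.

Consider the factor of length $n$ of $v_a^\infty$ that ends at the $j$-th letter of a segment $s$. If $j\ge n-i$, it is a factor of $xs$. It is then a factor of a $\rho$-loop, and (F2) bounds its value of $\hb$ by $\rho+\beta_n$. This case occurs for $j=|s|$. If $j<n-i$, the factor ends with $x$ followed by the first $j$ letters of $s$. Its value of $\hb$ is then at most $\rho$, by the hypothesis and (F1). Lemma~\ref{lem:close} applies.
\end{proof}

For $n=i$, the conditions on the marks are void. Marking every position, with the preceding $n$ letters as label, we obtain
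\begin{equation}
\label{eq:short}
K(\rho)\subseteq\operatorname{cone}\{z(v)\mid v\in\Cy(\rho+\beta_n),\ |v|\le m^n\}\qquad(n\ge|u|).
\end{equation}

\subsection{Local Constancy of the Cones}

The next lemma says that, at a typical level, a new vector cannot be the sum of one short vector and of any number of short old ones. It is a quantitative form of Dickson's lemma. The separation of large from small coefficients is in the spirit of Rackoff~\cite{Rac78}.

\begin{lemma}
\label{lem:dickson}
There is a set $\Ex_{u,\kappa}$ of Hausdorff dimension zero such that the following holds for every $r\notin\Ex_{u,\kappa}$.
\begin{enumerate}
\item[(a)] Every integer vector of $K(r)$ belongs to $K(\rho)$ for some $\rho<r$.
\item[(b)] There is an integer $B\ge1$ with this property for all large $n$. Let $z\in\N^D\cap K(r+\beta_{Bn})$ be the sum of a vector of $\N^D$ of norm at most $m^n$ and of a nonnegative combination of integer vectors of $K(r)$ of norm at most $m^n$. Then $z\in K(r)$.
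\end{enumerate}
\end{lemma}

\begin{proof}
For $z_0,\dots,z_D\in\N^D$, define
$$
\rho^*(z_0,\dots,z_D)=\inf\big\{\rho\ \big|\ K(\rho)\text{ meets }z_0+\operatorname{cone}\{z_1,\dots,z_D\}\big\}\in[-\infty,+\infty].
$$
Shorter lists are completed with zero vectors. For an integer $A\ge1$, consider the condition that, for all large $n$,
\begin{equation}
\label{eq:dioph}
|r-\rho^*(z_0,\dots,z_D)|>\beta_{An}\quad\text{whenever all }\|z_a\|\le m^n.
\end{equation}
There are at most $(m^n+1)^{D(D+1)}$ such lists. So the levels violating the condition form a set of dimension at most $D(D+1)\log m/(A\log(1/\lambda))$. Let $\Ex_{u,\kappa}$ be the set of levels that violate it for every $A$. This set has dimension zero.

Let $r$ satisfy the condition for some $A$. Then $r\ne\rho^*(z_0)$ for all $z_0$, which gives (a).

For (b), put $G=3AD$ and $B=G^{D+1}$. By Carath\'eodory's theorem for cones,
$$
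z=z_0+\sum_{a=1}^D\mu_az_a,
$$
where $\mu_a\ge0$, the vectors $z_0,\dots,z_D\in\N^D$ have norm at most $m^n$, and $z_1,\dots,z_D\in K(r)$. There are only $D$ coefficients. Hence, for some $k\in\{n,Gn,\dots,G^Dn\}$, none of them lies in $[m^k,m^{Gk})$. Set
$$
S=\{a\mid\mu_a\ge m^{Gk}\},\qquad z'=z-\sum_{a\in S}\lfloor\mu_a\rfloor z_a\in\N^D .
$$
For large $n$ we have $\|z'\|\le m^n+Dm^{k+n}\le m^{3k}$.

The vector $z$ shows that $\rho^*(z',(z_a)_{a\in S})\le r+\beta_{Bn}\le r+\beta_{3Ak}$. By~(\ref{eq:dioph}) with $3k$ in place of $n$, this value is less than $r-\beta_{3Ak}$. Thus $z'+\sum_{a\in S}\mu'_az_a\in K(r-\beta_{3Ak})$ for some $\mu'_a\ge0$. By~(\ref{eq:short}), $z'$ is then a nonnegative combination of the vectors $-z_a$, $a\in S$, and of integer vectors of $K(r)$ of norm at most $m^{3Ak}$.

By Carath\'eodory's theorem again, there is such a combination of linearly independent vectors. By Cramer's rule, each of its coefficients is a quotient of integer determinants of order at most $D$, whose columns have norm at most $m^{3Ak}$. The coefficients are therefore at most $m^{3AkD}=m^{Gk}$. We have found numbers $0\le\mu''_a\le m^{Gk}\le\lfloor\mu_a\rfloor$ such that $z'+\sum_{a\in S}\mu''_az_a\in K(r)$. Adding $\sum_{a\in S}(\lfloor\mu_a\rfloor-\mu''_a)z_a\in K(r)$ gives $z\in K(r)$.
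\end{proof}

We can now prove the central step.

\begin{proposition}
\label{prop:cone}
Let $r\notin\Ex_0\cup\Ex_{u,\kappa}$. There is $\eta_u>0$ such that $K(r-\eta_u)=K(r+\eta_u)$. This cone is generated by finitely many vectors $z(v)$ with $v\in\Cy(r-\eta_u)$.
\end{proposition}

\begin{proof}
It is enough to show that $K(\rho)=K(r)$ for some $\rho>r$. Indeed, (\ref{eq:short}) with $n$ large then shows that $K(r)$ is generated by finitely many integer vectors, and Lemma~\ref{lem:dickson}(a) applies to each of them.

Call a cycle $v$ \emph{new} if $z(v)\notin K(r)$. Suppose, for a contradiction, that $\Cy(\rho)$ contains a new cycle for every $\rho>r$. Take $M$ from Lemma~\ref{lem:scales} and $B$ from Lemma~\ref{lem:dickson}. Choose $c$ with $M^c\ge5B$, and let $\Theta$ be the corresponding bound in Lemma~\ref{lem:scales}. Let $t$ be large. Words of length $\ell=M^t$ will be called \emph{blocks}. Put
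$$
j_s=t-s(c+1),\qquad n_s=M^{j_s}\qquad(0\le s\le\Theta+1).
$$
We prove the following statement by induction on $s$.
\begin{quote}
$(\mathrm H_s)$\ \ There is a new cycle in $\Cy(r+\beta_{n_s})$ that is a concatenation of blocks, each block $w$ satisfying $f_{j_{s'}}(w)=1$ for all $s'<s$.
\end{quote}
The statement $(\mathrm H_{\Theta+1})$ contradicts Lemma~\ref{lem:scales}. For $(\mathrm H_0)$, take the $\ell$-th power of a new cycle in $\Cy(r+\beta_{n_0})$.

Let $v$ satisfy $(\mathrm H_s)$ with $s\le\Theta$. Write $n=n_s$ and $i=n/M^c$, so that $n\ge5Bi$ and $n_{s+1}=i/M$. The ratio $\ell/i$ is bounded independently of $t$. So, if $t$ was chosen large enough, at every step Lemma~\ref{lem:dickson}(b) applies with $4i$ in place of $n$, and
$$
i\ge|u|,\qquad\ell\le m^i,\qquad2\beta_n\le\beta_{4Bi},\qquad3\beta_i\le\beta_{n_{s+1}}.
$$

\emph{First splicing.} Call a block \emph{open} if it has a factor $xy$, with $|x|=i$ and $|y|=n-i$, such that $y$ is $r$-safe after $x$. Let $w$ be a block of $v$ that is not open. Each of its factors of length $n$ has a prefix of length greater than $i$ at which $\hb>r$. Let $x'$ consist of the last $i$ letters of this prefix. By (F1) and (F2),
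$$
r<\hb(x')\le r+\beta_n+\beta_i\le r+2\beta_i .
$$
So $x'$ is critical, and it follows that $f_{j_s}(w)=1$.

In each open block of $v$, select one such factor $xy$ and place a mark between $x$ and $y$. Label the mark by $x$ and by its position in the block. There are at most $\ell m^i\le m^{2i}$ labels. Each segment contains the word $y$ that follows its initial mark, so Lemma~\ref{lem:splice} applies. It decomposes $v$ into cycles of $\Cy(r+2\beta_n)$. Since $K(r)$ is a convex cone, one of them is new. Call it $v'$.

Segments are joined only at equal positions within blocks. Hence, after a rotation, $v'$ is a concatenation of blocks. At most $m^{2i}$ of them contain a mark, and we call these \emph{seams}. All the others are blocks of $v$ that are not open. If $v$ has no open block, we take $v'=v$, with no seams.

\emph{Second splicing.} Now mark the boundaries between the blocks of $v'$, and label each by the preceding $i$ letters. Apply Lemma~\ref{lem:splice} with both lengths equal to $i$. It regroups the blocks of $v'$ into cycles of
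$$
\Cy(r+2\beta_n+\beta_i)\subseteq\Cy(r+\beta_{n_{s+1}}).
$$
Each of these cycles has at most $m^i$ blocks, hence length at most $m^{2i}$. Those containing a seam have total length at most $m^{4i}$.

Suppose that none of the cycles without seams is new. Since $z(v')\in K(r+\beta_{4Bi})$, Lemma~\ref{lem:dickson}(b) would give $z(v')\in K(r)$, which is false. So some cycle without seams is new. Its blocks are blocks of $v$ that are not open, and it satisfies $(\mathrm H_{s+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We now write $\Cy_u$ and $K_u$ to display the base word. For nonempty words $u',u$, let $\chi(u',u)$ be the infimum of the levels $\rho$ such that some word ending with $u$ is $\rho$-safe after $u'$. It is finite because $\hb$ is bounded. Let $\Ex$ be the union of $\Ex_0$, of all the sets $\Ex_{u,\kappa}$, and of the set of numbers $\chi(u',u)$. This is a countable union of sets of dimension zero.

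Fix $r\notin\Ex$ and $\kappa$. For $|u|\ge\kappa$, take $\eta_u$ from Proposition~\ref{prop:cone} and let
$$
P_u=\{\alpha\in K_u(r)\mid\|\alpha\|=1\}.
$$
If $P_u$ is nonempty, it is the convex hull of finitely many rational points $z(v_s)/|v_s|$ with $v_s\in\Cy_u(r-\eta_u)$.

\emph{Step 1: every $\alpha\in P_u$ is the frequency of a word that is $(r-\eta_u)$-safe after $u$.} Choose $a_s,b_s$ such that $a_sv_s^jb_s$ is an $(r-\eta_u)$-loop for all $j$. A vertex of $P_u$ is realized by one of the eventually periodic words $a_sv_sv_s\cdots$. For a general point $\alpha=\sum_s\mu_sz(v_s)$ with $\mu_s\geq 0$, let $y_k$ be the concatenation over $s$ of the loops $a_sv_s^{\lfloor k\mu_s\rfloor}b_s$. It has length $k+O(1)$ and pattern counts $k\alpha+O(1)$. So $y_1y_2\cdots$ has frequency $\alpha$, and it is $(r-\eta_u)$-safe after $u$.

\emph{Step 2: finitely many polytopes suffice.} Apply Lemma~\ref{lem:restart} with $\theta_u=\eta_u/2$, obtaining $N'$ and $\eta'$. Let $U$ be the set of words $u$ with $\kappa\le|u|\le N'$, where we may assume $N'\ge\kappa$. Let $\mathcal P$ consist of the nonempty $P_u$ with $u\in U$.

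Let $\omega$ be $(r+\eta')$-safe from some state. The lemma applies to each tail of $\omega$, and the same $u\in U$ is obtained for infinitely many tails. Hence $\omega$ has a tail $\omega'$ that is $(r+\eta_u/2)$-safe after $u$ and contains $u$ infinitely often. Every factor of $\omega'$ is then a factor of an $(r+\eta_u/2)$-loop based at $u$.

Choose $n\ge|u|$ with $\beta_n\le\eta_u/2$. The successive factors of length $n$ of a long prefix of $\omega'$ form a walk on at most $m^n$ vertices. Erasing closed subwalks one at a time leaves fewer than $m^n$ steps. By (F2) and Lemma~\ref{lem:close}, each erased subwalk spells a cycle of $\Cy_u(r+\eta_u)$. So the pattern counts of the prefix are within distance $m^n+n$ of $K_u(r+\eta_u)=K_u(r)$. This cone is finitely generated, hence closed. All limit frequencies of $\omega$ therefore lie in $P_u$, which proves (i).

\emph{Step 3: a bounded prefix suffices.} For $|u'|\ge\kappa$, put
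$$
\theta_{u'}=\tfrac12\min_{u\in U}|\chi(u',u)-r|>0.
$$
Apply Lemma~\ref{lem:restart} to these numbers, obtaining $N$ and $\eta''$. Let $\eta$ be the least of $\eta'$, $\eta''$, the $\eta_u$ with $u\in U$, and the $\theta_{u'}$ with $\kappa\le|u'|\le N$.

Let $\omega$ be $(r+\eta)$-safe from some state, and let $u$ be as in Step 2. We can write $\omega=w\omega''$, where $|w|\le N$, the word $w$ ends with some $u'$ of length at least $\kappa$, and $\omega''$ is $(r+\theta_{u'})$-safe after $u'$. Since $u$ occurs in $\omega''$, we have $\chi(u',u)\le r+\theta_{u'}$. By the definition of $\theta_{u'}$, this forces $\chi(u',u)\le r-2\theta_{u'}<r-\eta$.

So some word $y$ ending with $u$ is $(r-\eta)$-safe after $u'$. For $\alpha\in P_u$, let $\omega_\alpha$ be $y$ followed by the word of Step 1. By (F1), it is $(r-\eta)$-safe after $w$. This proves (ii). \qed

\section{Application to Switching Controller Design}

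Let $\Sigma$ be a switched system on a Euclidean space, with $m\ge2$ modes. Sampling with period $\tau$ gives a deterministic transition system $T_\tau(\Sigma)$, whose actions are the modes and whose output is the state. Suppose that it is \emph{incrementally exponentially stable}. This means that there are $\Gamma>0$ and $\lambda\in(0,1)$ such that, in the Euclidean norm,
\begin{equation}
\label{eq:ies}
|qw-q'w|\le\Gamma\lambda^{|w|}|q-q'|\quad\text{for all states $q,q'$ and finite words $w$.}
\end{equation}

\begin{theorem}
\label{th:switched}
Assume~(\ref{eq:ies}), and let $g$ be $1$-Lipschitz with bounded sublevel sets. For all $r$ outside a set of Hausdorff dimension zero and all $\kappa\ge1$, there are $\eta$, $N$ and $\mathcal P$ for which the conclusions of Corollary~\ref{cor:main} and Theorem~\ref{th:abs} hold for $T_\tau(\Sigma)$.
\end{theorem}

\begin{proof}
Fix an integer $\bar r$. For a word $w=l_1\cdots l_k$, compare $ql_j\cdots l_k$ with $ql_{j+1}\cdots l_k$ using~(\ref{eq:ies}), and sum over $j$. This gives
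$$
|qw-q|\le\frac{\Gamma}{1-\lambda}\max_{l\in L}|ql-q|.
$$
Hence the states reachable from $O_{\bar r}$ form a bounded invariant set. If it is nonempty, the restriction of $T_\tau(\Sigma)$ to it is exponentially forgetting.

For $\rho\le\bar r$, the sets $\A(\rho,q)$ are unchanged by the restriction, and they are empty for the discarded states. So Corollary~\ref{cor:main} holds for all $r<\bar r$ outside a set of dimension zero, with $\eta$ reduced to satisfy $r+\eta\le\bar r$. We take the union of the exceptional sets over $\bar r$. The proof of Theorem~\ref{th:abs} uses Definition~\ref{def:forget} only through this corollary and determinism.
\end{proof}

Consider the boost DC-DC converter of~\cite{Gir10}. Its two modes are affine and have a common quadratic Lyapunov function~\cite{GPT10}, so~(\ref{eq:ies}) holds. Let $O_r$ be the square of half-side $r$ centered at $(1.35,5.65)$. For all $r>0$ outside a set of dimension zero, the safely achievable pairs (duty cycle, switching rate) form a finite union of rational polygons, possibly degenerate. The controller $\St_1$ achieves all these pairs once $\varepsilon$ is small enough. The layer $Q_\varepsilon$ consists of boundedly many preimages of the frame $\{|g-r|\le2\varepsilon\}$ under fixed invertible affine maps, so its area is $O(\varepsilon)$. We have not determined whether the value $r=0.25$ used in~\cite{Gir10} is exceptional.

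We end with two examples that delimit Theorem~\ref{th:main}. In both, $L=\{0,1\}$, $\kappa=1$, $O=\R$ and $g$ is the identity. We write $N_j$ for the number of ones among the last $j$ actions.

Both use the following observation. Suppose that the proportion of ones in a word has an accumulation point greater than $\gamma$. Then the number of ones up to time $k$, minus $k\gamma$, is unbounded above. Considering the times at which it sets a record, we find arbitrarily late times $k$ at which
\begin{equation}
\label{eq:record}
N_j\ge j\gamma\quad\text{for all }j\le k.
\end{equation}

\begin{example}[The exceptional set can be uncountable]
This is the classical Sturmian staircase~\cite{BS94,BCH16}. Let $Q=[0,1]$, let the action $l$ send $q$ to $(q+l)/2$, and let $H(q)=q$. Starting from $0$, and counting actions before the start as zeros, the state equals $\sum_{j\ge1}N_j2^{-j-1}$. Other initial states give larger values. The function
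$$
r(\alpha)=\sum_{j\ge1}\lceil j\alpha\rceil2^{-j-1}
$$
is strictly increasing on $(0,1)$.

The word with letters $\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor$ satisfies $N_j\le\lceil j\alpha\rceil$, so it is $r(\alpha)$-safe from $0$. By~(\ref{eq:record}), a limit frequency of ones greater than $\gamma$ requires a level of at least $r(\gamma)$. The largest frequency of ones at level $r(\alpha)$ is thus exactly $\alpha$. Hence $r(\alpha)\in\Ex$ for every irrational $\alpha\in(0,1)$.
\end{example}

\begin{example}[Polynomial forgetting is not enough]
Let $Q$ be the set of left-infinite binary sequences, each action appending a letter. Define
$$
I_n(q)=\bigcap_{j=1}^n\left[\frac{N_j-1}{j},\frac{N_j+1}{j}\right],\qquad
H(q)=\inf\{\max I_n(q)\mid n\geq 1,\ I_n(q)\ne\emptyset\}.
$$
If $I_n(q)$ is nonempty, it contains $H(q)$. If it is empty, $H(q)$ is determined by the last $n$ letters and equals $(N_j+1)/j$ for some $j<n$. So two states with the same last $n$ letters have outputs within $2/n$. In particular, remembering the last $n$ actions gives finite approximately bisimilar abstractions of arbitrary precision.

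Let $r\in[0,1]$. Along the two-sided sequence with letters $\lfloor kr\rfloor-\lfloor(k-1)r\rfloor$, every $I_n$ contains $r$, so the output is constantly $r$. At a time $k$ satisfying~(\ref{eq:record}), the output is at least $\gamma-1/k$. The largest frequency of ones at level $r$ is therefore $r$. The frequency set is not locally constant at any level in $[0,1]$.
\end{example}

\section{Conclusion}

We have studied deterministic, exponentially forgetting systems with finitely many actions. At all safety levels outside a set of Hausdorff dimension zero, their safe pattern frequencies form a locally constant finite union of rational polytopes. At these levels, and outside a boundary layer of initial states, the actions that a sufficiently precise abstraction forbids are of no use for improving any average pattern cost. The proof gives no estimate of the precision needed, although the test based on~(\ref{eq:chain}) recognizes when the frequency set has been found. We leave open whether a similar statement holds for mean-payoff games against a disturbance with finitely many values.

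\end{document}
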